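# EVERY LOCAL MINIMUM OF THE RANK-TWO RELAXATION BEATS GOEMANS-WILLIAMSON ROUNDING ON RANDOMLY SIGNED QUASIRANDOM GRAPHS OF LARGE DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer, Monteiro and Zhang observed that rounding a local minimum of a nonconvex, rank-two relaxation of Max-Cut gives better cuts than rounding the optimum of the semidefinite relaxation. We prove this for quasirandom graphs of growing degree with independent edge weights of mean zero, unit variance and bounded third moment. The class includes the Sherrington-Kirkpatrick spin glass and sparse random graphs with random signs. On the scale where a random cut scores 0 and a maximum cut about 0.763, Goemans-Williamson rounding scores $2/\pi=0.6366\ldots$. We show that, with probability tending to one, *every* local minimum of the rank-two relaxation scores more than 0.64 on average under the same rounding. The bound extends to approximate second-order stationary points. If the adjacency matrix is first centered and randomly switched, the advantage also holds on almost all unweighted graphs.

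**Key words.** Max-Cut, rank-two relaxation, semidefinite relaxation, local minima, spin glasses.

**AMS subject classifications.** 90C26, 90C27, 60B20, 82B44

## 1. Introduction.

The Goemans-Williamson algorithm [13] solves a semidefinite programming (SDP) relaxation of Max-Cut and splits the resulting vectors by a random hyperplane. Burer, Monteiro and Zhang [9] confined the vectors to a circle and accepted a local minimum of the resulting nonconvex problem. Their main experimental finding was that the cuts became better. Their heuristic later came first in a comparison of 37 heuristics [12], but its success has remained largely unexplained [18].

The theory of low-rank relaxations mostly shows that local minima are *as good as* the SDP optimum, or nearly so. They are generically optimal at rank about $\sqrt{2n}$ [7], and they are optimal at rank two when there is a strong planted solution [5]. For general costs, Mei, Misiakiewicz, Montanari and Oliveira [14] proved that a local optimum of rank $k$ loses at most a fraction $1/(k-1)$ of the range of the SDP objective. Wang and Xia [19] improved this to the sharp fraction $1/k$. They also found the worst-case ratio of the rank-two method for positive semidefinite costs, which is lower than that of the SDP. On a spin glass, these bounds do not promise a positive score at rank two.

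We prove that on a large class of random instances the *worst* local minimum of the rank-two relaxation rounds better than the SDP optimum. The gain is a fixed, if small, fraction of the whole excess of a maximum cut over a random one. The result does not depend on the starting point or on the minimization method. To our knowledge, it is the first such separation for these instances. Local optimality in rank one is much weaker: in the Sherrington-Kirkpatrick model, a cut conditioned to be optimal under single-node moves scores about 0.506 [1].

The closest earlier work is the nonrigorous count of metastable states of vector spin glasses by Bray and Moore [8] and by Yeo and Moore [20]. The integral in our Lemma 4.2 is of the type that occurs there. Our proof is an entropy version of the Kac-Rice method [4], with the determinant estimated through a Dyson equation as in [6]. The new steps are to control the rounded cut rather than the relaxed objective, and to treat all distributions of the angles at once by reducing to an inequality at a single node.

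The theorem compares two relaxations under the same rounding, without post-processing. It is not a worst-case statement. Nor does it make the rank-two method the best algorithm for spin glasses: under a hypothesis on the Parisi measure, message passing approaches the optimum of the Sherrington-Kirkpatrick model [15].

Section 2 defines the instances and Section 3 states the main theorem. Sections 4 to 6 prove it for Gaussian weights on the complete graph, and Section 7 passes to other graphs and weights. Section 8 treats unweighted graphs and bisections, and Section 9 lists open questions.

## 2. Max-Cut and the Semidefinite Relaxation.

We write $\mathbf 1$ for the vector of ones, $\circ$ for the entrywise product and $\bullet$ for the trace inner product. The norm $\|\cdot\|$ is the Euclidean or operator norm, and
$$\|M\|_\square=\max\{x^TMx' : x,x'\in[-1,1]^n\}.$$
The abbreviation w.h.p. means with probability tending to one as $n\to\infty$.

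Let $G$ be a graph with $n$ nodes, adjacency matrix $A$ and average degree $d$, and let $W=[w_{ij}]$ be its symmetric weight matrix. A sequence of such instances is *admissible* if

1. $d\to\infty$ and $G$ is quasirandom, meaning $\|A/d-\mathbf 1\mathbf 1^T/n\|_\square=o(n)$;
2. the edge weights are independent, with mean 0, variance 1 and uniformly bounded third absolute moments.

Condition 1 holds for complete graphs, for regular graphs whose nontrivial eigenvalues are $o(d)$, and w.h.p. for $G(n,p)$ with $np\to\infty$. The degree may grow arbitrarily slowly.

Put $J=-\sqrt{2/d}\,W$. The value of a cut $x\in\{-1,1\}^n$ is
$$\frac12\sum_{i<j}w_{ij}(1-x_ix_j)=\frac12\sum_{i<j}w_{ij}+\frac{n\sqrt d}{2}\,\sigma(x),\qquad \sigma(x)=\frac{x^TJx}{2\sqrt2\,n}.$$
We call $\sigma(x)$ the *score*. The best score tends to the Parisi constant, numerically about 0.763 (see [11] and Lemma 7.1).

The SDP relaxation maximizes $J\bullet X$ subject to $\mathrm{diag}(X)=\mathbf 1$ and $X\succeq0$. Hyperplane rounding returns $x=\mathrm{sign}(z)$ with $z\sim N(0,X)$.

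**PROPOSITION 2.1.** *For an admissible sequence, let $X$ be feasible and within $o(n)$ of optimal. Hyperplane rounding of $X$ satisfies $\sigma(x)\to2/\pi$ and $\mathbb E[\sigma(x)\mid W]\to2/\pi$ in probability.*

This is the value known for rounding the leading eigenvector of a Gaussian matrix [2]. We prove the proposition in Section 7.

## 3. The Rank-Two Relaxation.

For $\theta\in(\mathbb R/2\pi\mathbb Z)^n$ let $T_{ij}=\theta_i-\theta_j$. Functions of $T$ are taken entrywise. The relaxation of [9] minimizes $f(\theta)=\frac12W\bullet\cos T$. The gradient $\tau$ and Hessian $H$ of $\sqrt{2/d}\,f$ are
$$\tau=(J\circ\sin T)\mathbf 1,\qquad H=\mathrm{Diag}(\ell)-J\circ\cos T,\qquad\text{where }\ \ell=(J\circ\cos T)\mathbf 1 .$$
Define the *defect*
$$D(\theta)=\frac1n\Big(\|\tau\|_1+\max_{z\in[-1,1]^n}(-z^THz)\Big).$$
It vanishes at every local minimum. It is $O(\delta)$ if $\|\nabla f\|\le\delta\sqrt{nd}$ and $\nabla^2f\succeq-\delta\sqrt d\,I$.

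Let $\bar\sigma(\theta)$ be the mean score of the cut given by a uniformly random half-circle. Procedure-CUT of [9] selects the best half-circle, so it scores at least $\bar\sigma(\theta)$.

**THEOREM 3.1.** *There is an absolute constant $C$ such that, for every admissible sequence, w.h.p.*
$$\bar\sigma(\theta)\ge0.6404-C\,D(\theta)\qquad\text{for all }\theta .$$
*In particular, w.h.p. every local minimum of $f$ has $\bar\sigma(\theta)>0.64>2/\pi$.*

Define the $2\pi$-periodic functions
$$\Delta(t)=\frac\pi4\Big(\frac\pi2-|t|\Big)=\sum_{k\ge1\text{ odd}}\frac{\cos kt}{k^2}\quad(|t|\le\pi),\qquad \rho(t)=\Delta(t)-\cos t .$$
A random half-circle gives $\mathbb E\,x_ix_j=(8/\pi^2)\Delta(T_{ij})$. Therefore
$$\bar\sigma=\frac{2\sqrt2}{\pi^2}\,\Gamma,\qquad\text{where }\ n\Gamma(\theta)=J\bullet\Delta(T)=\mathbf 1^T\ell+J\bullet\rho(T).\tag{3.1}$$
The rounding factor $8/\pi^2$, which also appears in [19], replaces the factor $2/\pi$ of high dimension. We must show that this gain survives both a poor local minimum and an unfavorable remainder $J\bullet\rho(T)$.

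We call $J$ *Gaussian* if it is symmetric with independent $N(0,2/n)$ entries above the diagonal and $N(0,4/n)$ entries on it. The formulas above still define $\tau,\ell,H,D$ and $\Gamma$. The core of the paper is the following case.

**THEOREM 3.2.** *Let $J$ be Gaussian and $\delta_n\to0$. Then w.h.p. every $\theta$ with $D(\theta)\le\delta_n$ has $\Gamma(\theta)>2.235$.*

## 4. Three Inequalities.

Throughout, $b=2/2.26$. Given $\theta$, let
$$S=\frac2n\cos^2T=\frac1n\sum_{k=0}^2p_kp_k^T,\qquad p_0=\mathbf 1,\quad p_1=(\cos2\theta_i)_i,\quad p_2=(\sin2\theta_i)_i,$$
and
$$q=S\mathbf 1,\qquad u=\frac2n(\cos T\circ\rho(T))\mathbf 1,\qquad \nu_k=\frac1n\sum_je^{2\mathrm ik\theta_j},\qquad\kappa=|\nu_1|.$$
The numbers $q_i$ lie in $[1-\kappa,1+\kappa]$ and have mean $1+\kappa^2$.

**LEMMA 4.1.** *For every $\theta$ we have $-0.215\,q_i\le u_i\le0.234\,q_i$ and*
$$\frac1n\sum_i(3.4u_i^2-2u_i)+\frac{2b^2}{n^2}\|\rho(T)\|_F^2\le0.0115 .$$

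*Proof.* With $s=\pi/2-|t|$, the ratio $\Delta(t)/\cos t=(\pi/4)\,s/\sin s$ lies in $[\pi/4,\pi^2/8]$. This gives the first claim.

Let $\beta=\pi^2/4-2$. We have $\rho(t)\cos t=\sum_{k\ge1}c_k\cos2kt$, where
$$c_1=\tfrac1{18},\qquad c_k=\tfrac12\big((2k-1)^{-2}+(2k+1)^{-2}\big)\ge\tfrac1{4k^2}\quad(k\ge2),\qquad\sum_kc_k=\rho(0)=\beta/2 .$$
From $\Delta^2=\pi^4/192+(\pi^2/16)\sum_k k^{-2}\cos2kt$ we get $\rho^2=\sum_{k\ge0}d_k\cos2kt$, with
$$d_0=\frac{\pi^4}{192}-\frac12,\qquad d_1=\frac{\pi^2}{16}-\frac{11}{18},\qquad d_k=\frac{\pi^2}{16k^2}-2c_k\quad(k\ge2).$$
Thus $d_k\le\beta c_k$ for $k\ge1$.

The mean of the $u_i$ is $U=2\sum c_k|\nu_k|^2\ge0$. By Cauchy-Schwarz, $u_i^2\le(2\sum c_k|\nu_k|)^2\le\beta U$. Also $n^{-2}\|\rho(T)\|_F^2\le d_0+\beta U/2$. The expression in the lemma is therefore at most $2b^2d_0+((3.4+b^2)\beta-2)U$. Finally, $2b^2d_0<0.0115$ and $(3.4+b^2)\beta<1.96$. □

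The next lemma contains the only numerical integration in the paper. Let
$$Z_s(\alpha)=\int_0^\infty y\exp\Big(-\frac{y^2}2-(s-\alpha)y-\frac{s+\alpha}y\Big)dy,\qquad\Phi_s(\alpha)=\log Z_s(\alpha)-\alpha^2 .$$

**LEMMA 4.2.** *If $s\in\{\frac12,1\}$ and $\alpha\ge-\frac12$, then $\Phi_s(\alpha)\le-2.26\,s$.*

*Proof.* Let $Y$ have density proportional to the integrand. For $\alpha>-s$, integration by parts gives
$$\Phi_s'(\alpha)=\mathbb E[Y-1/Y]-2\alpha=(s+\alpha)(\mathbb E\,Y^{-2}-1).$$
Raising $\alpha$ tilts the law by an increasing function of $y$, so $\mathbb E\,Y^{-2}$ decreases. Hence $\Phi_s$ is unimodal.

Table 4.1 gives trapezoidal sums with step $1/5$.

**TABLE 4.1.** *Values of $Z_s$ and $\Phi_s$*

| $\alpha$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| $Z_{1/2}$ | 0.3191 | 0.3322 | 0.3498 | 0.3722 |
| $\Phi_{1/2}$ | −1.152 | −1.142 | −1.140 | −1.148 |
| $Z_1$ | 0.10390 | 0.10783 | 0.11290 | 0.11920 |
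| $\Phi_1$ | −2.274 | −2.267 | −2.271 | −2.287 |

To bound the quadrature error, apply Poisson summation and rotate each Fourier integral through the angle $\pm\pi/4$. With $c=s+\alpha$ and $K_2$ the modified Bessel function, the error is at most
$$2\sum_{k\ge1}\int_0^\infty r\,e^{-(10\pi kr+c/r)/\sqrt2}\,dr=\sum_{k\ge1}\frac{2c}{5\pi k}K_2\big(\sqrt{20\pi kc}\big).$$
This is below $1.2\cdot10^{-4}$ for $s=\frac12$ and below $2\cdot10^{-5}$ for $s=1$. The listed values of $\Phi_s$ are thus correct to within 0.001.

By unimodality the maximum lies in $[0.1,0.4]$. Since $\log Z_s$ is convex, the maximum exceeds the largest grid value by at most $0.05^2$. So $\Phi_{1/2}\le-1.136$ and $\Phi_1\le-2.263$. □

We can now prove the inequality that will be applied at each node. The letter $h$ denotes differential entropy.

**LEMMA 4.3.** *Let $Y$ have a density with compact support in $(0,\infty)$. Put*
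$$m_+=\mathbb EY,\qquad m_-=\mathbb E[1/Y],\qquad a=\tfrac12(m_+-m_-),\qquad\alpha=\max(a,-\tfrac12).$$
*Let $c=1$ if $a\ge0$ and $c=m_-$ otherwise, and set*
$$\Sigma=h(Y)+\mathbb E\big[\log Y-\tfrac12Y^2\big]+Q,\qquad Q=\frac{\alpha^2}2+\frac{(2a-\alpha)^2}{2c^2}.$$
*Then for $t>0$, $r\in[-0.215,0.234]$ and $u=rt^2$,*
$$\Psi:=2\log t+\Sigma-bt\,[m_++m_-+2r(m_+-\alpha)]\le-1.992-2u+3.4u^2 .$$

*Proof.* Let $\delta=\alpha-a\ge0$ and $L=m_++m_--\delta/2$. Since $m_+m_-\ge1$, we have $c\ge1$ and $m_++m_-\ge2\sqrt{1+a^2}$. When $\delta>0$ the last quantity is at least $\sqrt5+2\delta/\sqrt5$. Hence $L\ge2$.

We claim that $Q\le2\alpha a-\alpha^2-\delta/2$. If $a\ge-\frac12$, this reads $Q\le a^2$, which holds. Otherwise
$$|2a-\alpha|=\tfrac12+2\delta\le m_--\tfrac12\le\tfrac12m_-^2,$$
so $Q\le\frac14+\delta/2$, which is the claim. Gibbs' inequality and Lemma 4.2 now give
$$\Sigma\le s(L-2.26)\qquad\text{for } s=\tfrac12,\,1.\tag{4.1}$$

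Next, $\Sigma\le5/8$. If $a<0$, then $\Sigma\le Q\le\frac18+\frac12$. If $a\ge0$, then $m_+\ge1$ and $Q=a^2\le(\mathbb EY^2-1)/4$. In that case Gibbs' inequality gives $\Sigma\le\log\int_0^\infty ye^{-y^2/4}dy-\frac14=\log2-\frac14$.

Now let $s=bt(1+r)=b(t+u/t)$. The bracket in $\Psi$ equals $(1+r)(m_++m_-)-2r\delta$, which is at least $(1+r)L$. Combining (4.1) with $\Sigma\le5/8$ and $L\ge2$, we get
$$\Psi\le2\log t+\Sigma-sL\le2\log t-2.26s+0.26(s-1)_++\tfrac54(\tfrac12-s)_+ .$$
It remains to show that $R=\Psi+2+2u-3.4u^2$ is at most 0.008.

*Case $s\le\frac12$.* Here $t<0.72$ and $R\le2\log t+2.625-(2+1.25b)t(1+r)+2rt^2$. This bound decreases in $r$. Putting $r=-0.215$ and using $t^2\ge\frac43t-\frac49$, we find
$$R\le2\log t-3t+2.817<0.007 .$$

*Case $\frac12\le s\le1$.* Here
$$R\le2(\log t+1-t)+\big[2u(t-1)/t-3.4u^2\big].$$
The first term is at most $-(t-1)^2/\max(1,t)$. For $t\ge0.6$ the bracket is at most $(t-1)^2/(3.4t^2)$. For $t<0.6$ it is at most $0.43t(1-t)$. In both cases $R\le0$.

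*Case $s\ge1$.* Here $t>b$ and $R\le2\log t+1.74-2bt+2u(1-b/t)-3.4u^2$. The terms in $u$ total at most $(t-b)^2/(3.4t^2)\le(t-b)/(13.6b)$. Hence
$$R\le2\log t-1.6868t+1.6665<0.008.\qquad\square$$

## 5. The Hessian at an Approximate Local Minimum.

In this section and the next, $J$ is Gaussian and $\eta=10^{-7}$. W.h.p. $\|J\|\le3$. A union bound shows that w.h.p. $x^TJx\le2.36n$ for all cuts $x$. With $v=(e^{\mathrm i\theta_j})_j$ we have
$$\ell-\mathrm i\tau=\bar v\circ Jv .\tag{5.1}$$
So $\|J\|\le3$ implies $\|\ell\|^2\le9n$. It also implies $\|J\circ\cos T\|\le3$. We write $|H|=(H^2)^{1/2}$.

**LEMMA 5.1.** *Let $\delta_n\to0$. W.h.p., for every $\theta$ with $D(\theta)\le\delta_n$ there is $g\in(0,1/\eta]^n$ such that, with errors uniform in $\theta$,*

(a) $\|\ell+\eta\mathbf 1-Sg-1/g\|_1=o(n)$;

(b) $\|\mathrm{Diag}(g)\,S\,\mathrm{Diag}(g)\|\le1$;

(c) $\log\det(|H|+\eta I)\le-\sum_i\log g_i+\frac12g^TSg+o(n)$;

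(d) $\kappa\le0.998$.

Property (b) is the analogue of Plefka's stability condition [17].

*Proof.* We use the following result [3, Theorem 2.1]. For real $\lambda$, symmetric $S$ with nonnegative entries and $\mathrm{Im}\,\zeta>0$, the system
$$1/m_i=\lambda_i-\zeta-(Sm)_i\qquad(i=1,\ldots,n)\tag{5.2}$$
has a unique solution with all $\mathrm{Im}\,m_i>0$. Moreover $m_i=\int(x-\zeta)^{-1}\mu_i(dx)$ for compactly supported probability measures $\mu_i$. Let $\mu$ be their average.

*Step 1: the spectrum.* Fix $\lambda$, $\theta$ and $\zeta$ with $\mathrm{Im}\,\zeta\ge2$. Let $R$ be the resolvent of $\mathrm{Diag}(\lambda)-J\circ\cos T$ at $\zeta$. Gaussian integration by parts gives
$$1=(\lambda_i-\zeta)\,\mathbb ER_{ii}-\sum_jS_{ij}\,\mathbb E[R_{ii}R_{jj}+R_{ij}^2].$$
Each $R_{ii}$ has variance $O(1/n)$, and $\sum_jS_{ij}|R_{ij}|^2=O(1/n)$. The map $m\mapsto1/(\lambda-\zeta-Sm)$ is a $\frac12$-contraction on $\{\mathrm{Im}\,m\ge0\}$, in both the maximum and Euclidean norms. Hence $\mathbb ER_{ii}=m_i+O(1/n)$.

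By Gaussian concentration, $n^{-1}\mathrm{tr}R$ deviates from its mean by a fixed amount with probability $e^{-\Omega(n^2)}$. When $\|J\|\le3$, both $n^{-1}\mathrm{tr}R$ and $n^{-1}\sum m_i$ are $O(n^{-1/2})$-Lipschitz in $(\lambda,\theta)$. A net of size $e^{O(n)}$ therefore makes the approximation uniform over all $\theta$ and all $\|\lambda\|^2\le9n$.

We may now take $\lambda=\ell(\theta)$. The spectral distributions of $H$ have bounded second moments. So w.h.p. their Lévy distance from $\mu$ is $o(1)$, uniformly in $\theta$.

*Step 2: few negative eigenvalues.* Suppose that $H$ has $cn$ eigenvalues below $-c$, with $c>0$ fixed. Their eigenvectors span a space containing a subspace of dimension at least $cn/2$ whose vectors vanish wherever $\ell_i^2>18/c$. On the remaining coordinates $H$ has bounded norm.

A standard Gaussian vector $z$ in this subspace has $\mathbb E\,z^THz\le-c^2n/2$ and coordinate variances at most 1. Clipping its coordinates at a large constant preserves half of this bound. Then $D(\theta)$ is bounded away from zero, a contradiction. Hence $\mu((-\infty,-c])=o(1)$ for every $c>0$.

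*Step 3: construction of $g$.* Take $\zeta=-\eta+\mathrm i\beta_n$, with $\beta_n\downarrow0$ slowly enough. By Step 2, $m$ is within $o(n)$ in $\|\cdot\|_1$ of the vector with entries $\int(|x|+\eta)^{-1}d\mu_i\in(0,1/\eta]$. Put $g_i=\min(|m_i|,1/\eta)$. Then
$$\|m-g\|_1=o(n),\qquad\|S(m-g)\|_\infty=o(1).$$
By (5.2), both $1/|m_i|$ and $1/g_i$ are at most $L_i=|\ell_i|+O(1)$. Thus
$$|1/m_i-1/g_i|\le\min(2L_i,\ L_i^2|m_i-g_i|).$$
Since $\sum L_i^2=O(n)$, these terms sum to $o(n)$. This proves (a).

The imaginary part of (5.2) shows that the nonnegative matrix $\mathrm{Diag}(|m|)S\,\mathrm{Diag}(|m|)$ maps the positive vector $\mathrm{Im}\,m/|m|$ to an entrywise smaller vector. Its norm is therefore at most 1. Since $g\le|m|$, we obtain (b).

For (c), we have the identity
$$n\int\log|x-\zeta|\,d\mu=-\sum_i\log|m_i|+\tfrac12\mathrm{Re}\,(m^TSm).$$
Indeed, by (5.2) both sides are real parts of analytic functions with derivative $-\sum m_i$, and their difference vanishes as $\zeta\to\mathrm i\infty$. By Steps 1 and 2, the left side is at least $\log\det(|H|+\eta I)-o(n)$. Replacing $m$ by $g$ gives (c).

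For (d), property (a) and $q_i\le2$ give
$$\mathbf 1^T\ell+\eta n+o(n)\ge\sum_i(q_ig_i+1/g_i)\ge2\sum_i\sqrt{q_i}\ge\sqrt2(1+\kappa^2)n .$$
Rotate the angles so that $\nu_1=\kappa$, and let $x=\mathrm{sign}(\cos\theta)$. Then $\|v-x\|^2\le(1-\kappa)n$, so $\mathbf 1^T\ell\le(2.36+6\sqrt{1-\kappa})n$. The two bounds are incompatible if $\kappa>0.998$. □

## 6. Proof of Theorem 3.2.

Suppose the theorem fails. Then, along a subsequence, the following event has probability bounded away from zero: $\|J\|\le3$, the conclusions of Lemma 5.1 hold, and some $\hat\theta$ has $D(\hat\theta)\le\delta_n$ and $\Gamma(\hat\theta)\le2.235$.

Condition $J$ on this event, and let $P$ be its original law. Choose $\hat\theta$ and its vector $\hat g$ measurably. Hats denote quantities at $\hat\theta$. We will bound, from above and below, the information about $J$ carried by a random point near $\hat\theta$.

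Fix a small $\epsilon>0$. In this section $o(\cdot)$ refers to $n\to\infty$ followed by $\epsilon\to0$. Constants in $O(\cdot)$ do not depend on $\epsilon$ once $n$ is large.

**6.1. A random nearby point.** Let $Z$ be independent of $J$ and uniform in the ball of radius $\sqrt n$. Put
$$\omega=\epsilon(|\hat H|+\eta I)^{-1}Z,\qquad\theta=\hat\theta+\omega\pmod{2\pi}.$$
Then $\|\omega\|=O(\epsilon\sqrt n)$, $\mathbb E\,\omega_i^4=O(\epsilon^4)$ and $\|\hat H\omega\|\le\epsilon\sqrt n$.

Expand (5.1), using $\|z\circ Jz'\|_1\le3\|z\|\|z'\|$. This gives
$$\|\ell-\hat\ell\|_1=O(\epsilon n),\qquad\mathbb E\|\tau-\hat H\omega\|_1=O(\epsilon^2n).\tag{6.1}$$
Also $\|S-\hat S\|=O(\epsilon)$ and $\kappa\le0.999$. The Fourier series of $\Delta$ gives $\Gamma(\theta)\le2.235+o(1)$.

Since $\mathbf 1^T\tau=0$, we use $\tilde\tau=\tau+N\mathbf 1/\sqrt n$, where $N$ is an independent standard normal variable. We have
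$$h(\tilde\tau)\le\tfrac n2\log(2\pi e\epsilon^2)+o(n).\tag{6.2}$$
To see this, let $\chi(x)=x^2/2$ for $|x|\le\epsilon^{-1/2}$, continued by its tangent lines. Apply Gibbs' inequality with the density proportional to $\exp(-\sum_i\chi(x_i/\epsilon))$. Then use (6.1) and $\chi(x+x')\le x^2/2+\epsilon^{-1/2}|x'|$.

**6.2. The upper bound.** Let $\mathcal I=\mathbb E\,\mathrm{KL}(\mathrm{law}(J\mid\theta)\,\|\,P)$, where KL is relative entropy. The chain rule gives
$$\mathcal I+\mathrm{KL}(\mathrm{law}(\theta)\,\|\,\mathrm{uniform})=n\log2\pi-h(\theta\mid J)+O(1).$$
Given $J$, the vector $\omega$ is determined by $\theta$ and the integer vector nearest to $\omega/2\pi$. That vector has $\|\cdot\|_1$-norm $O(\epsilon^2n)$, so it takes $e^{o(n)}$ values. Hence
$$h(\theta\mid J)\ge\tfrac n2\log(2\pi e\epsilon^2)-\mathbb E\log\det(|\hat H|+\eta I)-o(n).$$

A law on the circle whose second Fourier coefficient has modulus $\kappa$ has relative entropy at least $-\frac12\log(1-\kappa^2)$ with respect to the uniform law. Indeed, multiply the unit vector by an independent Rayleigh radius. The second-moment matrix then has eigenvalues $1\pm\kappa$, and the Gaussian maximum-entropy bound applies.

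By Sanov's theorem, $(1-\min(\kappa,0.999)^2)^{-n/2}$ therefore has mean $e^{o(n)}$ for uniform $\theta$. The variational formula for relative entropy yields
$$\mathrm{KL}(\mathrm{law}(\theta)\,\|\,\mathrm{uniform})\ge-\tfrac n2\,\mathbb E\log(1-\kappa^2)-o(n).$$
With $\Theta=n\log2\pi+\frac n2\mathbb E\log(1-\kappa^2)$, we conclude that
$$\mathcal I\le\Theta-\tfrac n2\log(2\pi e\epsilon^2)+\mathbb E\log\det(|\hat H|+\eta I)+o(n).\tag{6.3}$$

**6.3. The lower bound.** Fix $\theta$ and, for this paragraph, let $J$ have law $P$. The vector $(\ell,\tau)$ is an orthogonal image of $JV$, where $V$ has rows $(\cos\theta_i,\sin\theta_i)$. By orthogonal invariance we may take the columns of $V$ along two coordinate axes, with squared lengths $n(1\pm\kappa)/2$. The covariance of $(\ell,\tau)$ then has one zero eigenvalue, and the others have product $8(1-\kappa^2)^{n-1}$. So $(\ell,\tilde\tau)$ is Gaussian with covariance determinant at least $(1-\kappa^2)^n$.

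For $\phi\in\mathbb R^n$, let $P_\phi$ be $P$ tilted by $\exp(\phi^T\ell-bJ\bullet\rho(T))$. Since $\mathrm{Var}_P(J\bullet M)=4\|M\|_F^2/n$ for symmetric $M$, the logarithm of the normalizing constant is
$$\Lambda(\phi)=\frac12\sum_iq_i\phi_i^2+\frac12\phi^TS\phi-2b\,u^T\phi+\frac{2b^2}n\|\rho(T)\|_F^2 .$$
Let $\pi_\phi$ be the density of $(\ell,\tilde\tau)$ under $P_\phi$. Tilting does not change the covariance. Thus, at every point and for every $\phi$,
$$\pi_0=\pi_\phi\,e^{\Lambda(\phi)-\Lambda(0)-\phi^T\ell}\le(2\pi)^{-n}(1-\kappa^2)^{-n/2}e^{\Lambda(\phi)-\Lambda(0)-\phi^T\ell}.$$
Because this bound is pointwise, $\phi$ may be any bounded random vector.

Change the reference measure in $\mathcal I$ from $P$ to $P_0$, and apply the data-processing inequality. We get
$$\mathcal I\ge\Theta-h(\ell\mid\theta)-h(\tilde\tau)+\mathbb E\big[\phi^T\ell-\Lambda(\phi)-bJ\bullet\rho(T)\big].$$
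Together with (3.1), (6.2) and (6.3), this gives
$$0\le h(\ell\mid\theta)+\mathbb E\big[\log\det(|\hat H|+\eta I)+\Lambda(\phi)-(\phi+b\mathbf 1)^T\ell\big]+2.235\,bn+o(n).\tag{6.4}$$

**6.4. A change of variables.** Let
$$\xi=\frac1n\sum_{k=0}^2\lfloor p_k^T\hat g\rfloor p_k,\qquad y^0=\ell+\eta\mathbf 1-\xi,\qquad M=\epsilon^{-1/4}.$$
By Lemma 5.1(a) and (6.1), $\|y^0-1/\hat g\|_1=O(\epsilon n)$. Also $\|y^0\|^2=O(n)$. The sets $B_-=\{i:y_i^0<\eta/2\}$ and $B_+=\{i:y_i^0>M\}$ therefore satisfy
$$|B_-|+\sum_{B_-}|y_i^0|=O(\epsilon n),\qquad|B_+|=O(n/M^2),\qquad\sum_{B_+}y_i^0=O(n/M).\tag{6.5}$$

Put $y_i=y_i^0$ outside $B=B_-\cup B_+$. For $i\in B$, draw $y_i$ independently and uniformly from $(M,M+1)$. Let $g=1/y$. Then
$$\|y-1/\hat g\|_1=o(n),\qquad\|g-\hat g\|_1=O(\sqrt\epsilon\,n),\qquad\|Sg-\xi\|_\infty=O(\sqrt\epsilon).$$
Lemma 5.1 now gives $\mathbf 1^Ty\le4n$, as well as
$$\|\mathrm{Diag}(g)S\,\mathrm{Diag}(g)\|\le1+o(1),\qquad\log\det(|\hat H|+\eta I)\le\sum_i\log y_i+\tfrac12g^TSg+o(n).\tag{6.6}$$

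Given $\theta$, the vector $\xi$ takes polynomially many values. So $h(\ell\mid\theta)\le h(y^0\mid\theta)+O(\log n)$. Each of $y^0$ and $y$ determines $B$, and they agree outside $B$. Comparison with the Laplace density on the coordinates in $B$ gives
$$h(y^0\mid\theta)\le h(y\mid\theta)+\mathbb E\sum_{i\in B}(\log2+|y_i^0|)=h(y\mid\theta)+o(n).$$

Let $\mathcal F$ be generated by $\theta$ and the three integers $\lfloor p_k^T(y/q-g)\rfloor$. These integers take polynomially many values too. Hence
$$h(\ell\mid\theta)\le\sum_ih(y_i\mid\mathcal F)+o(n).\tag{6.7}$$

**6.5. Reduction to one node.** Put $t_i=\sqrt{q_i}$ and $Y_i=y_i/t_i$, and recall that $q_i\ge0.001$. The conditional law of $Y_i$ given $\mathcal F$ has a density almost surely, since otherwise (6.4) and (6.7) would conflict. Define $a_i,\alpha_i,c_i$ and $\Psi_i$ from this law as in Lemma 4.3, with $t=t_i$ and $r=u_i/q_i$. We choose
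$$\phi_i=(Y_i-\alpha_i)/t_i .$$

We have $|\phi_i|=O(M)$, $\phi_i\ge0$ on $B$, and $\mathbf 1^T(\phi+b\mathbf 1)\le5000n$. Write
$$\ell=y+Sg-\eta\mathbf 1+(y^0-y)+(\xi-Sg).$$
On $B_+$ we have $y^0_i-y_i\ge-1$. Using (6.5), we obtain
$$(\phi+b\mathbf 1)^T\ell\ge(\phi+b\mathbf 1)^T(y+Sg)-0.0005n-o(n).$$
Substitute this, (6.6) and (6.7) into (6.4). With $\psi=\phi-g$, the result is
$$\begin{aligned}0\le{}&\sum_i\Big(h(y_i\mid\mathcal F)+\mathbb E\big[\log y_i-\phi_iy_i+\tfrac12q_i\phi_i^2-b(y_i+q_ig_i+2u_i\phi_i)\big]\Big)\\&+\tfrac12\mathbb E\,\psi^TS\psi+\frac{2b^2}n\mathbb E\|\rho(T)\|_F^2+(2.235b+0.0005)n+o(n).\end{aligned}\tag{6.8}$$

Given the angles, only $\psi^TS\psi$ couples different nodes. Let $\bar\psi=\mathbb E[\psi\mid\mathcal F]$. Then $\bar\psi_i=(2a_i-\alpha_i)/t_i$, which has the sign of $a_i$. The field $\mathcal F$ determines each $p_k^T\psi$ to within 1, so
$$\mathbb E[\psi^TS\psi\mid\mathcal F]\le\bar\psi^TS\bar\psi+3/n .$$

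Since $S$ has nonnegative entries, $\bar\psi^TS\bar\psi\le\bar\psi_+^TS\bar\psi_++\bar\psi_-^TS\bar\psi_-$. We bound the positive and negative parts in different ways. The row sums of $S$ give
$$\bar\psi_+^TS\bar\psi_+\le\sum_iq_i(\bar\psi_+)_i^2 .$$
For the negative part, let $z_i=(\bar\psi_-)_i/\mathbb E[g_i\mid\mathcal F]$. This equals $|2a_i-\alpha_i|/c_i\le1$ when $a_i<0$, and it is zero otherwise. Since $S\succeq0$, Jensen's inequality and (6.6) give
$$\bar\psi_-^TS\bar\psi_-\le\mathbb E[(g\circ z)^TS(g\circ z)\mid\mathcal F]\le\|z\|^2+o(n).$$
Thus $\bar\psi^TS\bar\psi\le\sum_i(2a_i-\alpha_i)^2/c_i^2+o(n)$.

We also have $-\phi_iy_i+\frac12q_i\phi_i^2=\frac12(\alpha_i^2-Y_i^2)$. Rescaling $y_i=t_iY_i$ in the entropy and in the logarithm contributes $2\log t_i$. So the terms of (6.8) belonging to node $i$ add up to $\mathbb E\Psi_i$. Divide by $n$ and apply Lemmas 4.3 and 4.1:
$$0\le-1.992+0.0115+2.235b+0.0005+o(1)\le-0.002+o(1).$$
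This contradiction proves Theorem 3.2. □

## 7. Other Graphs and Weights.

We use Lindeberg's method, which has been applied to local optima of Ising models in [10]. In this section $J$ comes from an admissible sequence and $J^0$ is Gaussian.

**LEMMA 7.1.** *Fix an integer $k$ and a polynomial $\Pi$. For nonempty deterministic sets $\mathcal A_n,\mathcal B_n\subset([-1,1]^k)^n$, let*
$$F(J)=\frac1n\inf_{\xi\in\mathcal A_n}\sup_{\zeta\in\mathcal B_n}J\bullet M(\xi,\zeta),\qquad M_{ij}=\Pi(\xi_i,\zeta_i,\xi_j,\zeta_j).$$
*Then $F(J)-\mathbb EF(J^0)$ and $F(J^0)-\mathbb EF(J^0)$ tend to zero in mean.*

*Proof.* Symmetrization and the subgaussian maximal inequality over $4^n$ pairs of sign vectors give $\mathbb E\|J\|_\square=O(n)$. The same holds for $J^0$. Rounding $\xi$ and $\zeta$ to a grid of mesh $\epsilon$ changes $F$ by $O(\epsilon\|J\|_\square/n)$. We may thus assume that both sets have size $e^{O(n)}$. We may also delete the diagonal of $J^0$, which contributes $O(n^{-1/2})$ in mean.

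The function
$$F_\beta=-\frac1{\beta n}\log\sum_\xi\Big(\sum_\zeta e^{\beta J\bullet M}\Big)^{-1}$$
is within $O(1/\beta)$ of $F$. For fixed $\beta$, its first three derivatives in any entry $J_{ij}=J_{ji}$ are $O(1/n)$. By the Efron-Stein inequality its variance is $O(1/n)$. Replacing the $nd/2$ weights one at a time by normal variables changes its mean by $O(d^{-1/2})$.

Now interpolate the variances linearly from $2A_{ij}/d$ to $2/n$. The derivative of the mean is
$$\sum_{i<j}(1/n-A_{ij}/d)\,\mathbb E\,\partial_{ij}^2F_\beta .$$
The matrix with entries $n\,\partial_{ij}^2F_\beta$ is a bounded linear combination of averages of matrices $(M+M^T)\circ(M'+M'^T)$, where $M$ and $M'$ are values of $M(\xi,\zeta)$. Each such matrix is a sum of a bounded number of rank-one matrices with bounded factors. By quasirandomness, the derivative is $o(1)$. Finally let $\beta\to\infty$. □

*Proof of Theorem 3.1.* By Theorem 3.2 and a diagonal argument, there is a fixed $\delta>0$ with the following property. For large $n$, with probability at least $1/2$, every $\theta$ with $D\le\delta$ has $\Gamma>2.235$ for $J^0$. When $\|J^0\|\le3$ we have $|\Gamma|<3.71$. So
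$$F=\inf_\theta\big(\Gamma(\theta)+6D(\theta)/\delta\big)$$
satisfies $F(J^0)\ge2.235$ with probability at least $1/3$.

The defect can be written as
$$nD(\theta)=\max_{z,z'\in[-1,1]^n}\sum_{i,j}J_{ij}\big[z'_i\sin T_{ij}+(z_iz_j-z_i^2)\cos T_{ij}\big].$$
Truncating the Fourier series of $\Delta$ at order $k$ changes $\Gamma$ by $O(\|J\|_\square/(kn))$. Lemma 7.1 therefore applies to $F$, with $\xi_i$ listing the sines and cosines of the multiples of $\theta_i$. It gives $F(J)\ge2.235-o(1)$ w.h.p. The theorem follows from (3.1), since $2.235\cdot2\sqrt2/\pi^2>0.6405$. □

*Proof of Proposition 2.1.* Let $\tilde J=J/(2\sqrt2)$ and $R(z)=z^T\tilde Jz/\|z\|^2$.

We start with the Gaussian case, where $\|\tilde J\|\to1$. Any $z$ with $\|z\|^2=n$ and $R(z)=1-o(1)$ lies within $o(\sqrt n)$ of the span of the leading $o(n)$ eigenvectors. Cover the sphere of radius $\sqrt n$ in this span by a net of mesh $o(\sqrt n)$ and size $e^{o(n)}$, whose points have fixed coordinates in the eigenbasis.

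Condition on the eigenvalues. Each net point $z$ is uniform on the sphere and satisfies $\|\tilde Jz-z\|=o(\sqrt n)$. Given $z$, the compression of $\tilde J$ to $z^\perp$ is orthogonally invariant, with bounded norm and trace $o(n)$. Write $\mathrm{sign}(z)=cz+r$ with $r\perp z$. By concentration on the sphere, the following hold to any fixed accuracy, except with probability $e^{-\Omega(n)}$:

- the coordinates of $z$ have a standard normal empirical law;
- $c^2=2/\pi$;
- $r^T\tilde Jr/n=0$.

Hence $\sigma(\mathrm{sign}\,z)=2/\pi+o(1)$ on the whole net. Few coordinates are near zero, so moving $z$ by $o(\sqrt n)$ changes only $o(n)$ signs. It follows that for each $\epsilon>0$ there is $K$ such that, w.h.p., for all $z\ne0$,
$$|\sigma(\mathrm{sign}\,z)-2/\pi|\le\epsilon+K(1-R(z)).\tag{7.1}$$

Fix $M$. Lemma 7.1 transfers three facts to an admissible sequence.

1. Inequality (7.1) holds, with $2\epsilon$, whenever $\|z\|_\infty\le M$ and $\|z\|^2\ge n/M$.
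2. We have $z^T\tilde Jz\le\|z\|^2+o(n)$ whenever $\|z\|_\infty\le M$. For this, apply the lemma to the sets $\{\|z\|_\infty\le M,\ \|z\|^2\le sn\}$ for a grid of values $s$.
3. The SDP optimum of $\tilde J$ is at least $n-o(n)$. In the Gaussian case the optimum is $n+o(n)$ by [16]. Restricting to rank $k$ loses at most $(2+o(1))n/(k-1)$ by [14, Theorem 1], and the lemma applies to each fixed $k$.

Now let $z\sim N(0,X)$, and let $\tilde z$ be $z$ clipped to $[-M,M]^n$. The lemma also gives $\|J\|_\square=O(n)$ w.h.p. So, by Grothendieck's inequality, clipping changes $\mathbb E[z^T\tilde Jz\mid W]$ by $O(ne^{-M^2/4})$.

By facts 2 and 3, the variable $\|\tilde z\|^2-\tilde z^T\tilde J\tilde z$ is at least $-o(n)$ and has conditional mean at most $O(ne^{-M^2/4})+o(n)$. By Markov's inequality it is at most $n/M^2$, except with a probability that vanishes as $n\to\infty$ and then $M\to\infty$. Also
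$$\Pr(\|\tilde z\|^2<n/M)\le2\Pr(z_1^2<2/M).$$
Outside these events, $|\sigma(x)-2/\pi|\le2\epsilon+K/M$. This proves convergence in probability. Scores are w.h.p. uniformly bounded, so the conditional mean converges too. □

## 8. Some Extensions.

The weights of an unweighted graph do not have mean zero. We handle this case by preprocessing.

**Centered procedure.**

1. Form $W=2A-\mathbf 1\mathbf 1^T+I$.
2. Draw uniform signs $s\in\{-1,1\}^n$ and put $W'=W\circ ss^T$.
3. By any method that sees only $W'$, find a local minimum of its rank-two relaxation. Let $x'$ be the best half-circle cut for $W'$.
4. Return $x=s\circ x'$.

**COROLLARY 8.1.** *Let $G=(V,E)$ be uniformly distributed over all graphs on $n$ nodes. W.h.p. the centered procedure cuts at least $|E|/2+0.16\,n^{3/2}$ edges. W.h.p. hyperplane rounding of an optimal SDP solution for $G$ cuts at most $|E|/2+0.1592\,n^{3/2}$ edges.*

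*Proof.* Both $W$ and $W'$ are admissible weightings of the complete graph. Any cut $x$ of $G$ has size
$$\tfrac12|E|+\tfrac14n\sqrt{n-1}\,\sigma(x)-\tfrac18\big((\mathbf 1^Tx)^2-n\big),\tag{8.1}$$
where $\sigma$ is the score for $W$.

The matrix $W'$ is independent of $s$. So the returned cut is uniformly distributed, and $\mathbb E(\mathbf 1^Tx)^2=n$. Its score for $W$ equals the score of $x'$ for $W'$. Theorem 3.1 gives the first claim.

In the same way, an SDP optimum for $W'$ yields an SDP optimum $X_0$ for $W$ with $\mathbb E\,\mathbf 1^TX_0\mathbf 1=n$. If $X$ minimizes $A\bullet X$, then $W\bullet X\le W\bullet X_0+\mathbf 1^TX_0\mathbf 1$. Hence Proposition 2.1 applies to $X$. The second claim follows from (8.1) and $1/(2\pi)<0.1592$. □

For even $n$, w.h.p. the returned cut becomes a bisection after at most $n^{0.6}$ nodes are moved. Since $\|W\|=O(\sqrt n)$ w.h.p., the score changes by $o(1)$. So the same lower bound holds for Max-Bisection. Using $-W$ instead gives w.h.p. a bisection with at most $|E|/2-0.16\,n^{3/2}$ edges. On almost all graphs, this supplies a rank-two method for Min-Bisection, a case left open in [9, Section 6.1].

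## 9. Concluding Remarks.

On admissible instances, the advantage observed in [9] is a property of the rank-two objective itself. It needs no restarts and no discrete local search, although both can only improve the best cut found.

Three questions remain. First, the constant 0.64 is a lower bound for the worst local minimum, and we have not determined the score reached from a random start. Second, for nonnegative weights our result requires centering, and the unmodified objective is not covered. Third, quasirandomness and large degree exclude the lattices of small degree that were among the test problems in [9].
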